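\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\rs}{\rightsquigarrow}

\title{\bf Random periodic solutions of stochastic feedback systems with multiplicative noise and arbitrary gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We ask when the small-gain hypothesis can be deleted from the theorem of Dong, Zhang and Zheng on globally attracting random periodic solutions. The noise is diagonal and multiplicative, the linear part is cooperative with negative top Lyapunov exponent, and the feedback is bounded, has bounded derivatives, and provides a basal production that reaches every species. Global attraction holds for all periodic order-preserving feedbacks if and only if the noise reaches every species through the linear part. For a strongly connected signed network with linearly independent noises, it holds for all periods and all feedbacks with the prescribed signs if and only if there is no negative cycle of length at least two and the noise reaches every positive feedback cycle. The attraction is then almost surely exponential and uniform on bounded sets. Conversely, whatever the noise, every negative cycle of length at least two carries a smooth feedback, of a suitable period, for which global attraction fails.

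\section{Introduction}

Small-gain theorems deduce the stability of a closed loop from a bound on the amplification around it. Marcondes de Freitas and Sontag \cite{FS} developed this method for random dynamical systems. Jiang and Lv treated additive \cite{JL1} and multiplicative \cite{JL2} white noise, and \cite{JL2} also covers sublinear outputs. For time-periodic feedback and multiplicative noise, Dong, Zhang and Zheng \cite[Theorem 4.3]{DZZ} obtained a random periodic solution that attracts all pull-back trajectories. Their feedback is order-preserving or anti-order-preserving, and they require
\begin{equation}\label{sg}
Ld^2\sup_{t\ge0}\E R(t)<\lambda .
\end{equation}
Here $d$ is the dimension, $L$ bounds the derivatives of the feedback, and $R(t)e^{-\lambda t}$ bounds the entries of the fundamental matrix of the linear part.

A second line of work uses the noise in place of a bound on the gain. Chueshov and Scheutzow \cite{CS} and Flandoli, Gess and Scheutzow \cite{FGS} derived synchronization of order-preserving systems from their ergodic properties. Butkovsky and Scheutzow \cite{BS} obtained exponential ergodicity and synchronization when two solutions can exchange their order with positive probability. This exchange condition can fail when some species receive no noise, and negative feedback loops lie outside that theory.

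The three-species circuit
\begin{equation}\label{ring}
dx_i=(-\alpha_ix_i+h_i(t,x_{i-1}))\,dt+\sigma_ix_i\,dW^i_t,\qquad i\in\mathbb Z/3\mathbb Z,
\end{equation}
shows what can be expected. Let $\alpha_i>0$, and let each $h_i\in C_b^1$ be periodic in $t$, monotone in $x_{i-1}$ and bounded away from zero. If the number of repressions is even, we show that one nonzero $\sigma_i$, however small, produces a globally attracting random periodic solution at every gain. If the number is odd, then for any $\alpha_i$ and $\sigma_i$ there are such functions $h_i$ for which global attraction fails.

Our aim is to establish this alternative for the general system of \cite{DZZ},
\begin{equation}\label{sde}
dX_t=(AX_t+h(t,X_t))\,dt+\sum_{k=1}^d\sigma_kX_t\,dW^k_t,\qquad X_t\in\R^d_+,
\end{equation}
with diagonal matrices $\sigma_k$. We keep the cooperativity and stability of the linear part and the boundedness of $h$ and $D_xh$, and we add a basal production condition (P). The results are as follows.
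\begin{itemize}
\item For order-preserving feedback, \eqref{sg} can be deleted exactly when the noise reaches every species (Corollary \ref{cor}). If $A$ is irreducible, any nonzero noise suffices and (P) follows from the hypotheses of \cite{DZZ}.
\item For systems monotone with respect to an orthant, with linearly independent noises, only the species not reached by noise need a gain condition (Theorem \ref{stab}).
\item A negative cycle of length at least two, or a positive feedback cycle not reached by noise, always carries a counterexample (Theorem \ref{fail}).
\item For strongly connected networks with linearly independent noises, there is no other obstruction (Theorem \ref{class}).
\end{itemize}
The last statement is a stochastic relative of Thomas's rules \cite{T}, which connect positive cycles with multistability and negative cycles with oscillation.

The stability proof combines the exchange of order from \cite{BS} with two ideas of Hairer and Mattingly: an asymptotic gradient estimate \cite{HM1}, which we prove for increasing observables, and the weighted norms of \cite{HM2}. For a negative cycle we construct pulses of feedback which act as a tent map on a logarithmic scale. Chaos in a deterministic pulse-modulated loop was reported in \cite{ZCM}. The difficulty here is to retain expansion under a given noise, which may be large or degenerate. We measure growth by invariant measures of the projective process, as in \cite{FK}.

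Section 2 contains the assumptions and the estimates for the linear part. Section 3 treats monotone systems, and Section 4 treats negative cycles. The main theorems are stated and proved in Section 5, and Section 6 gives examples.

Convention: $C$ and $c$ are positive constants that may change from line to line. We write $|x|=\max_i|x_i|$ and $\|M\|=\sum_{i,j}|M_{ij}|$. The unit vectors are $\e_i$, and $\one=\sum_i\e_i$. Inequalities between vectors or matrices are entrywise.

\section{Preliminaries}

We work on the two-sided Wiener space with shift $\theta_t$. Put $\sigma^i=((\sigma_1)_{ii},\dots,(\sigma_d)_{ii})$, and call species $i$ \emph{noisy} if $\sigma^i\ne0$. Let $\Phi(t,s)$ be the fundamental matrix of \eqref{sde} with $h=0$. Write $j\rs i$, and say that $i$ is \emph{downstream} of $j$, if there is a chain $j=j_0,\dots,j_n=i$, $n\ge0$, of distinct species with $a_{j_lj_{l-1}}>0$. Set
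\[
S=\{i: j\rs i\text{ for some noisy }j\},\qquad U=\{1,\dots,d\}\setminus S .
\]
Thus $S$ consists of the species reached by noise. Our assumptions are the following.
\begin{itemize}
\item[(A)] $a_{ij}\ge0$ for $i\neq j$.
\item[(L$_0$)] $\lambda_0:=\lim_{t\to\infty}t^{-1}\E\log\|\Phi(t,0)\|<0$.
\item[(H$_0$)] $h:\R\times\R^d_+\to\R^d_+$ is $T$-periodic in $t$, and $h$, $D_xh$ are continuous and bounded.
\item[(P)] Every species is downstream of some $j$ for which $\underline h_j(t):=\inf_xh_j(t,x)$ is bounded away from zero on some open time interval.
\end{itemize}
Conditions (L) and (H) of \cite{DZZ} imply (L$_0$) and (H$_0$), respectively.

The substitution $x_i\mapsto e^{-\sigma^i\cdot W_t}x_i$ turns \eqref{sde} into an ordinary differential equation. Hence the solution $\varphi(t,s)x$ is defined for every continuous path $W$, is continuous in $(t,s,W,x)$, and is $C^1$ in $x$. For piecewise smooth $W$ it solves
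\[
\dot x=(\hat A+\operatorname{diag}(\sigma^i\cdot\dot W))x+h(t,x),\qquad \hat A=A-\tfrac12\operatorname{diag}(\sigma^i\cdot\sigma^i).
\]
Moreover $\varphi(t+T,s+T,\omega)=\varphi(t,s,\theta_T\omega)$, and
\begin{equation}\label{voc}
\varphi(t,s)x=\Phi(t,s)x+\int_s^t\Phi(t,u)h(u,\varphi(u,s)x)\,du\ \ge\ \int_s^t\Phi(t,u)\underline h(u)\,du .
\end{equation}

\begin{defi}[see \cite{DZZ}]
A \emph{random periodic solution} is a measurable map $Y:\R\times\Omega\to\R^d_+$ such that, almost surely, $\varphi(t,s,\omega)Y(s,\omega)=Y(t,\omega)$ and $Y(t+T,\omega)=Y(t,\theta_T\omega)$ for all $s\le t$.
\end{defi}

\begin{defi}
A \emph{pattern} $\mathcal E$ is a set of signed edges $j\to i$, called \emph{feedback edges}. Loops are allowed, and a pair may carry both signs. A feedback $h$ \emph{conforms} to $\mathcal E$ if $\partial_jh_i$ takes positive (negative) values only when $\mathcal E$ has a positive (negative) edge $j\to i$. The graph $\mathcal G$ consists of $\mathcal E$ and a positive \emph{linear edge} $j\to i$ for each $a_{ij}>0$, $i\ne j$.

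Cycles are directed and simple, and the sign of a cycle is the product of the signs of its edges. A \emph{feedback cycle} is one that contains a feedback edge. An \emph{obstruction} is a negative cycle of length at least two, or a positive feedback cycle contained in $U$. The graph is \emph{balanced} if there are $o_i=\pm1$ such that every edge $j\to i$ with $j\neq i$ has sign $o_io_j$.
\end{defi}

Given a feedback cycle, we index its feedback edges in cyclic order by $e\in\mathbb Z/r\mathbb Z$. Edge $e$ goes from $j(e)$ to $i(e)$ and has sign $\varsigma(e)$, so $i(e)\rs j(e+1)$. Let $I$ be the set of species downstream of some $i(e)$. Let $\mathbf b$ be the indicator vector of the set formed by the $i(e)$ and the species outside $I$. Every species is downstream of the support of $\mathbf b$.

The Peano--Baker series for the transformed linear equation gives
\begin{equation}\label{fk}
\Phi_{ij}(t,s)=\int\exp\Big(\int_s^t\sigma^{\gamma(u)}\cdot dW_u\Big)\,\mu_{ij}(d\gamma).
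\end{equation}
Here $\gamma$ runs over step paths from $j$ to $i$ that jump along linear edges. The deterministic measure $\mu_{ij}$ has mass $(e^{(t-s)\hat A})_{ij}$, and for each itinerary it has a positive density in the jump times. We also use the standard fact that the supremum of $\|\Phi(t,s)^{\pm1}\|$ over a bounded time interval has moments of all orders.

\begin{lem}\label{lin}
Assume (A) and (L$_0$), and let $t>s$.
\begin{itemize}
\item[(i)] $\Phi_{ij}(t,s)>0$ if $j\rs i$, and $\Phi_{ij}(t,s)=0$ otherwise.
\item[(ii)] If $F$ is the logarithm of a nonzero sum of entries of $\Phi(t,s)$, then $\E F\ge F|_{W=0}$ and $\PP(|F-\E F|>u)\le2e^{-cu^2/(t-s)}$.
\item[(iii)] $\hat A$ is Hurwitz. There is $\kappa_0\in(0,1]$ such that $\E\|\Phi(t,s)\|^\kappa\le Ce^{\kappa\lambda_0(t-s)/2}$ for $0<\kappa\le\kappa_0$. Under (H$_0$),
\begin{equation}\label{mom}
\E|\varphi(t,s)x|^\kappa\le C+Ce^{\kappa\lambda_0(t-s)/2}|x|^\kappa .
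\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Part (i) follows from \eqref{fk}, and so does the first claim in (ii), by Jensen's inequality. By \eqref{fk} again, $|F(W+\eta)-F(W)|\le C\sqrt{t-s}\,\|\dot\eta\|_{L^2}$ for Cameron--Martin paths $\eta$. The Gaussian concentration inequality says that a functional with Lipschitz constant $K$ in these directions satisfies $\E e^{\kappa(F-\E F)}\le e^{C\kappa^2K^2}$ for all real $\kappa$; see \cite[Section 4.5]{B}. This proves (ii).

For $F=\log\|\Phi(t,s)\|$ we have $\E F\le C+\frac34\lambda_0(t-s)$. The two inequalities just proved give the first two claims in (iii). For \eqref{mom}, split the integral in \eqref{voc} into unit intervals and use the subadditivity of $z\mapsto z^\kappa$.
\end{proof}

\section{Asymptotic behavior of monotone systems}

In this section we assume (A), (L$_0$), (H$_0$), (P) and one of the following two conditions.
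\begin{itemize}
\item[(M$_1$)] $U=\emptyset$, and $\partial_jh_i\ge0$ for $i\ne j$. In this case put $o_i=1$.
\item[(M$_2$)] The nonzero $\sigma^i$ are linearly independent. There are $o_i=\pm1$ with $o_io_ja_{ij}\ge0$ and $o_io_j\partial_jh_i\ge0$ for $i\ne j$. If $U\neq\emptyset$, the matrix
\[
G=\big(a_{ij}+\sup\nolimits_{t,x}o_io_j\partial_jh_i(t,x)\big)_{i,j\in U}
\]
is Hurwitz.
\end{itemize}
Let $O=\operatorname{diag}(o_i)$, and write $x\preceq y$ if $O(y-x)\ge0$. Note that $OAO=A$. Along any solution, $J=O(D_x\varphi)O$ is the fundamental matrix of the linear equation with $A$ replaced by the cooperative matrix $M=A+O(D_xh)O$. By comparison,
\begin{equation}\label{J}
e^{-L(t-s)}\Phi(t,s)\le J(t,s)\le\bar\Phi(t,s),
\end{equation}
where $L=\max_{i,j}\sup|\partial_jh_i|$ and $\bar\Phi$ corresponds to $A+L\one\one^\top$. In particular $\varphi$ preserves $\preceq$. Under (M$_2$), we fix $v$ with $\sigma^i\cdot v=o_i$ for all noisy $i$, and we let $N$ be the coordinate projection onto the noisy species.

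For $0<\kappa\le\kappa_0/2$, put
\[
V(x)=1+|x|^\kappa,\qquad \rho(x,y)=|(O(y-x))^+|\,(V(x)+V(y)).
\]
Thus $\rho(x,y)$ measures the failure of $y\preceq x$.

\begin{lem}\label{swap}
One can choose $\kappa$ so that the following holds. For all $r,\varepsilon>0$ and every sufficiently large $n$, there is $p_*>0$ such that solutions $X,X'$ driven by independent noises, with $|X_0|,|X_0'|\le r$, satisfy
\[
\PP(\rho(X_{nT},X'_{nT})<\varepsilon)\ge p_* .
\]
Under (M$_1$), even $\PP(X'_{nT}\preceq X_{nT})\ge p_*$.
\end{lem}

\begin{proof}
Uniform neighborhoods of a path have positive Wiener measure. By continuity and compactness, it suffices to find two paths that give the required strict inequalities for all $|X_0|,|X'_0|\le r$.

Assume (M$_1$). Drive $X'$ by $W=0$. Since $\hat A$ is Hurwitz, $|X'_t|\le C(1+r)$. For $X$, by \eqref{voc} and periodicity, it is enough to make all coordinates of $\int_0^{4T}\Phi(4T,u)\underline h(u)\,du$ as large as we wish. Choose $v$ with $\sigma^i\cdot v\ne0$ for all noisy $i$. Take $W_t=\vartheta\phi(t)v$, where $\phi(t)=\sin(\pi t/T)$ on $[T,3T]$ and $\phi=0$ elsewhere.

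Fix $i$. There is an itinerary $j_0,\dots,j_l=i$ that starts at a species as in (P) and visits a noisy species. Let $j_m$ be the first noisy one. Consider paths that start at a time $u_0$ with $\underline h_{j_0}(u_0)>0$ and jump at $u_1<\dots<u_l$. Require the times before $u_m$ to lie in $(0,T)$ and those after $u_m$ to lie in $(3T,4T)$, and require $(\sigma^{j_m}\cdot v)\phi(u_m)<0$. These paths have positive measure, also when $m=0$, because $\phi$ takes each sign during a full period. Their exponent in \eqref{fk} is $-\vartheta(\sigma^{j_m}\cdot v)\phi(u_m)$, which tends to $+\infty$ with $\vartheta$. This proves the claim.

Assume (M$_2$). Fix $\vartheta>0$ with $\hat a_{ii}+\vartheta\ge1$ for all $i$. Drive $X$ by $\vartheta vt$ and $X'$ by $-\vartheta vt$, so that the linear parts are $\hat A\pm\vartheta ON$. Linear edges join species with the same $o_i$, and none goes from $S$ to $U$. Hence $X_i\le C(1+r)$ if $o_i=-1$ or $i\in U$. If $i$ is noisy and $o_i=1$, then $X_i(t)\ge ce^t$ for $t\ge T$, by (P). Therefore $X_i(t)\to\infty$ for all $i\in S$ with $o_i=1$, uniformly in $X_0$. The same statements hold for $X'$ with the signs reversed.

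Thus $Z=O(X'-X)$ satisfies $Z_S\le0$ after a time depending only on $r$. On $U$ we have $\dot Z_U=M_{UU}Z_U+M_{US}Z_S$, with $M$ averaged over the segment from $X$ to $X'$. Here $M_{UU}\le G$ and $M_{US}\ge0$, so $|Z^+(t)|\le C_re^{-ct}$ for large $t$. Also $|X_t|+|X_t'|\le C_re^{c't}$. The constants $c,c'$ do not depend on $r$, and we choose $\kappa<c/c'$.
\end{proof}

Fix this $\kappa$, and let $Pg(x)=\E g(\varphi(T,0)x)$. Let $\mathcal M$ be the cone of $\preceq$-increasing $C^1$ functions on $\R^d_+$ for which
\[
[g]_0=\sup_{x,y}\frac{g(y)-g(x)}{V(x)+V(y)},\qquad [g]_1=\sup_x\frac{\sum_i|\partial_ig(x)|}{V(x)}
\]
are finite. By \eqref{mom} and \eqref{J}, $P$ preserves $\mathcal M$. Also $P^nV^2\le CV^2$ and $[P^ng]_0\le C[g]_0$, uniformly in $n$. Comparing $g(y)$ with the value of $g$ at the $\preceq$-minimum of $x$ and $y$, we get
\begin{equation}\label{gr}
g(y)-g(x)\le[g]_1\,\rho(x,y),\qquad g\in\mathcal M.
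\end{equation}

\begin{lem}\label{grad}
Under (M$_2$) there are $n_0$ and $K_0>0$ such that
\[
[P^ng]_1\le K_0[g]_0+\tfrac12[g]_1
\]
for all $g\in\mathcal M$ and all positive multiples $n$ of $n_0$.
\end{lem}

\begin{proof}
Let $t_0=n_0T>2T$ and $X_t=\varphi(t,0)x$. Replace $W_t$ by $W_t+\vartheta vt$ and differentiate at $\vartheta=0$. This gives
\[
\mathcal D(t):=O\,\partial_\vartheta X_t=\int_0^tJ(t,u)NX_u\,du\ \ge0 .
\]
By \eqref{voc}, (P) and \eqref{J}, the $S$-coordinates of $\mathcal D$ are bounded below on $[2T,t_0]$ by a positive random variable that does not depend on $x$. Put $Z(t)=J(t,0)\one-K\mathcal D(t)$ for a constant $K>0$. Then $Z_S\le0$ on $[2T,t_0]$, for all $x$, on an event whose probability tends to one as $K\to\infty$.

Since $\dot Z_U=M_{UU}Z_U+M_{US}Z_S$, on that event
\[
|Z^+(t_0)|\le Ce^{-c(t_0-2T)}\|\bar\Phi(2T,0)\|.
\]
On its complement, $|Z^+(t_0)|\le\|\bar\Phi(t_0,0)\|$. Choosing first $n_0$ and then $K$, we can make $\E|Z^+(t_0)|^2$ as small as we wish, uniformly in $x$.

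Now $O\nabla g\ge0$ and $J\ge0$. The Cameron--Martin formula therefore yields
\begin{align*}
\sum_i|\partial_iP^{n_0}g(x)|&=\E\big[O\nabla g(X_{t_0})\cdot(K\mathcal D(t_0)+Z(t_0))\big]\\
&\le K\,\E\big[(g(X_{t_0})-g(0))\,v\cdot W_{t_0}\big]+[g]_1\E\big[V(X_{t_0})|Z^+(t_0)|\big]\\
&\le\big(C[g]_0+\tfrac12[g]_1\big)V(x).
\end{align*}
The last step uses $|g-g(0)|\le2[g]_0V$ and the Cauchy--Schwarz inequality. Iterating, with $[P^ng]_0\le C[g]_0$, completes the proof.
\end{proof}

\begin{lem}\label{gap}
There is $c>0$ such that $[P^ng]_0\le C_ge^{-cn}$ for every $g\in\mathcal M$.
\end{lem}

\begin{proof}
For $\beta\in(0,1]$ put
\[
\langle g\rangle=\sup_{x,y}\frac{g(y)-g(x)}{1+\beta V(x)+\beta V(y)},
\]
so that $[g]_0\le2\langle g\rangle$. Let $\|g\|_*=\langle g\rangle$ under (M$_1$), and $\|g\|_*=\max\{\langle g\rangle,[g]_1/(8K_0)\}$ under (M$_2$). It suffices to show that some $P^n$ strictly contracts $\|\cdot\|_*$ on $\mathcal M$.

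By \eqref{mom}, $P^nV\le V/4+C_0$ for all large $n$. Choose $r$ such that $V(x)\ge8C_0$ for $|x|>r$. Fix a large $n$ and $p_*$ as in Lemma \ref{swap}. Under (M$_2$), take $\varepsilon=1/(16K_0)$ and let $n$ be a multiple of $n_0$.

Let $\|g\|_*\le1$. Under (M$_2$), Lemma \ref{grad} gives $[P^ng]_1\le\frac34\cdot8K_0$. If $|x|,|y|\le r$, then $g(X'_{nT})-g(X_{nT})\le\frac12$ on the event of Lemma \ref{swap}, by \eqref{gr} or by monotonicity. Hence, for a small enough $\beta$,
\[
P^ng(y)-P^ng(x)\le1-\tfrac12p_*+\beta(P^nV(x)+P^nV(y))\le1-\tfrac14p_* .
\]
For all other $x,y$,
\[
P^ng(y)-P^ng(x)\le1+\tfrac\beta2(V(x)+V(y))\le\frac{1+\beta}{1+2\beta}\big(1+\beta V(x)+\beta V(y)\big).\qedhere
\]
\end{proof}

\section{Expansion along negative cycles}

In this section we assume (A) and (L$_0$), and we fix a negative cycle of length at least two that meets $S$. Then $i(e)\neq j(e)$ for all $e$, and some $j(e)$ lies in $S$. Our feedback will depend only on the coordinates $x_{j(e)}$. Species that have no $j(e)$ downstream then have no effect on the others, and we discard them. The subspace $\R^I$ is invariant under $\Phi$, and $\Phi_I$ denotes the restriction.

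The feedback will consist of short pulses. Each pulse reads $x_{j(e)}$ and adds to $x_{i(e)}$ an amount that is monotone in the reading. One passage around the cycle spreads a signal to all the $j(e)$. Since the cycle is negative, the signal can then be added to a copy of opposite sign, which folds it. The folded signal is amplified, and the system relaxes for a long time.

\medskip\noindent{\bf The relaxation time.}
Let $R$ be large and $K=2(15r+10)/|\lambda_0|$. Put
\[
\mathcal L=A\otimes\mathrm{Id}+\mathrm{Id}\otimes A+\sum_k\sigma_k\otimes\sigma_k .
\]
Choose $\tau\in[KR,KR+1]$ such that, for each integer $Q\in[0,3r]$, distinct eigenvalues $\mu$ of $\mathcal L$ have distinct values $e^{\mu(\tau+Q)}$. This excludes only countably many $\tau$. Among the pairs of edges with $i(e^*)\rs j(e_*)$, choose one that maximizes $\Gamma=\E\log\Phi_{j(e_*)i(e^*)}(\tau,0)$. For large $R$,
\begin{equation}\label{Gam}
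-CR\le\Gamma\le-(15r+10)R,\qquad \Gamma\le\E\log\|\Phi_I(\tau,0)\|\le\Gamma+C\sqrt R .
\end{equation}
The first pair of bounds follows from Lemma \ref{lin}(ii) and (L$_0$). For the last bound, note that for $m,m'\in I$ there are $e,e'$ with $i(e)\rs m$ and $m'\rs j(e')$, and
\[
\Phi_{j(e')m'}(\tau,\tau-1)\,\Phi_{m'm}(\tau-1,1)\,\Phi_{mi(e)}(1,0)\le\Phi_{j(e')i(e)}(\tau,0).
\]
So $\log\|\Phi_I(\tau,0)\|\le\max_{e,e'}\log\Phi_{j(e')i(e)}(\tau,0)$ up to a term bounded in $L^1$. By Lemma \ref{lin}(ii), the mean of this maximum is at most $\Gamma+C\sqrt\tau$.

\medskip\noindent{\bf The pulses.}
Pulse $q$ uses an edge $e_q$, and we write $i_q,j_q,\varsigma_q$ for $i(e_q),j(e_q),\varsigma(e_q)$. We say that pulse $p$ \emph{feeds} a later pulse $q$ if $i_p\rs j_q$.

For $0\le q<r$, put $e_q=e_*+q$ and $\chi_q=\varsigma_0\cdots\varsigma_q$. Let $p(e)$ be the largest $q<r$ with $i_q\rs j(e)$. Since $\prod_e\varsigma(e)\chi_{p(e)}\chi_{p(e+1)}=-1$, some edge $\bar e$ satisfies
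\begin{equation}\label{fold}
\varsigma(\bar e)\chi_{p(\bar e)}=-\chi_{p^+},\qquad\text{where }p^+=p(\bar e+1).
\end{equation}
For $r\le q\le Q$, put $e_q=\bar e+q-r$, where $Q\in[2r,3r)$ is determined by $e_Q=e^*$. The period is $T=Q+\tau$, and pulse $q$ occurs at time $t_q=q$ modulo $T$. Pulse $0$ of the next period is also called pulse $Q+1$, with $t_{Q+1}=T$.

For $1\le q\le Q+1$, define the \emph{parent} $q^-=q-1$, except that $r^-=p(\bar e)$. Every pulse is fed by its parent. Set
\begin{gather*}
\ell_q=5q\ \ (q\ne r),\qquad\ell_r=5p^+,\qquad m_q=1\ \ (q<Q),\qquad m_Q=\tfrac32,\\
\chi=\varsigma_{r+1}\cdots\varsigma_Q,\qquad c_0=\ell_Q+\chi+\Gamma/R,\qquad c_q=\ell_{q^-}\ \ (1\le q\le Q),
\end{gather*}
and, for $0\le q\le Q$,
\[
f_q(z)=e^{R\ell_q}\,g(e^{-Rc_q}z)^{\varsigma_qm_q},\qquad g(z)=\frac{z+e^{-3R/2}}{1+e^{-3R/2}z}.
\]
These functions are smooth on $[0,\infty)$ with bounded derivatives, $\varsigma_qf_q'>0$, and $e^{-3R/2}\le f_q\le e^{15rR}$. Let $\bar u$ denote the point of $[-\frac32,\frac32]$ nearest to $u$. Direct calculation gives
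\begin{equation}\label{g}
|\log g(e^{Ru})-R\bar u|\le\log2,\qquad \tfrac18\min(z,z^{-1})\le \frac{zg'(z)}{g(z)}\le1 .
\end{equation}
Moreover $zg'/g\to1$ as $R\to\infty$, uniformly for $|\log z|\le1.4R$.

Choose $\delta\in(0,1)$ with $(1-\delta)^{3r}=0.9$. The pulses $r+1,\dots,Q$ use every edge, so one of them, $q_*$, has $j_{q_*}\in S$. Number the pulses by $\nu=1,\dots,Q+1$ in cyclic order, starting from $q_*$. In this order, every pulse but the first comes after its parent. For an integer $k\ge1$ put
\[
f_q^k(z)=f_q\big(z+\delta k^{-\nu}\sin(k^\nu z)\big),\qquad\nu=\nu(q).
\]
This function is monotone in the same direction as $f_q$.

\medskip\noindent{\bf Three systems.}
For $\beta\in[0,1]$ we consider three periodic evolutions of a pair $(X,w)\in\R^d_+\times\R^I$.
\begin{itemize}
\item[$\Sigma_1$:] Let $\varrho\ge0$ be smooth, of integral one, and supported in $(-\frac14,\frac14)$. Then $X$ solves \eqref{sde} with
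\begin{equation}\label{h}
h(t,x)=\beta\mathbf b+\sum_{q=0}^Q\sum_{n\in\mathbb Z}\varrho(t-q-nT)f_q^k(x_{j_q})\,\e_{i_q},
\end{equation}
and $w$ solves the variational equation.
\item[$\Sigma_2$:] Between pulses, $X$ solves \eqref{sde} with $h=\beta\mathbf b$, and $w$ is transported by $\Phi$. At pulse $q$, the jump of $X$ is $f^k_q(X_{j_q})\e_{i_q}$ and the jump of $w$ is $(f_q^k)'(X_{j_q})w_{j_q}\e_{i_q}$.
\item[$\Sigma_3$:] As in $\Sigma_2$, but with jumps $f_q(X_{j_q})\e_{i_q}$ and $\psi_q f_q'(X_{j_q})w_{j_q}\e_{i_q}$. At each pulse the multiplier $\psi_q$ is a fresh independent copy of $1+\delta\cos\phi$, with $\phi$ uniform on $[0,2\pi]$.
\end{itemize}
In $\Sigma_3$ the process $X$ does not depend on the multipliers.

Some directions are never seen by the feedback, and we factor them out. Let
\[
\mathcal N=\{w\in\R^I:(\Phi(t,0)w)_{j(e)}=0\text{ a.s. for all }t\ge0\text{ and all }e\},\qquad H=\R^I/\mathcal N .
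\]
Independence of increments gives $\Phi(t,s)\mathcal N=\mathcal N$ almost surely. The coordinates $w_{j(e)}$ vanish on $\mathcal N$. Thus $H\ne0$, and each of the three systems acts on $H$. Write $|w|_H$ for the quotient norm.

Fix $R$, and let $\Xi$ be the supremum of $1+\|\Phi(t,u)^{\pm1}\|$ over $s\le u\le t\le s+T$. Variation of constants and Gronwall's inequality give
\begin{equation}\label{unif}
|X_{s+T}|\le|\Phi(s+T,s)X_s|+C\Xi,\qquad \Big|\log\frac{|w_{s+T}|_H}{|w_s|_H}\Big|\le C\Xi^2,
\end{equation}
for all three systems, uniformly in $\beta,k,\varrho$. For the jumps we use $(\mathrm{Id}+a\e_i\e_j^\top)^{-1}=\mathrm{Id}-a\e_i\e_j^\top$ when $i\ne j$.

Sampled once per period, $(X,w/|w|_H)$ is a Markov chain on the product of $\R^d_+$ and the unit sphere of $H$. We call a system \emph{non-expanding} if this chain has an invariant law under which the \emph{mean growth} $\E\log(|w_{s+T}|_H/|w_s|_H)$ is at most zero. The property does not depend on the sampling time $s$, since an invariant law can be transported to any other time and the logarithmic growth is additive.

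\begin{lem}\label{nz}
In $\Sigma_3$ the following hold.
\begin{itemize}
\item[(i)] If pulse $p$ feeds a later pulse $q$, possibly in a later period, then $w_{j_q}(t_q-)\neq0$ almost surely on the event $w_{j_p}(t_p-)\ne0$. This holds also for $w\in\R^d$.
\item[(ii)] Under every invariant law, $w_{j_0}(0-)\ne0$ almost surely.
\end{itemize}
\end{lem}

\begin{proof}
(i) Condition on $X$, $W$ and $w(t_p-)$. Then $w_{j_q}(t_q-)$ is a polynomial in the multipliers from pulse $p$ on. The coefficient of the monomial $\psi_p$ is $\Phi_{j_qi_p}(t_q,t_p)f_p'(X_{j_p})w_{j_p}(t_p-)$, which is nonzero. The multipliers are independent and have densities, so the polynomial is nonzero almost surely.

(ii) By (i) and the chain of parents, the set $\{w_{j_0}\neq0\}$ is absorbing. It suffices to show that it is reached with positive probability from every state. Suppose that, for some initial state, $w_{j_q}(t_q-)=0$ almost surely at all pulses of all periods. Then $w(t)=\Phi(t,0)w$. For $j=j(e)$, the exponential polynomial
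\[
\E(\Phi(t,0)w)_j^2=e^{t\mathcal L}(w\otimes w)\cdot(\e_j\otimes\e_j)
\]
vanishes on an arithmetic progression of step $T$. By the choice of $\tau$ it vanishes identically. Hence $w\in\mathcal N$, a contradiction. So $w_{j_q}(t_q-)\neq0$ with positive probability at some pulse. Every edge is used in every period, and following the cycle with (i) leads to a pulse $0$.
\end{proof}

\begin{lem}\label{transfer}
Fix $R$. Suppose that, for all $\beta\in(0,1]$, $k$ and $\varrho$, the feedback \eqref{h} satisfies $\varphi(nT,0)\e_{j_0}-\varphi(nT,0)0\to0$ in probability. Then $\Sigma_3$ with $\beta=0$ is non-expanding.
\end{lem}

\begin{proof}
\emph{Step 1: $\Sigma_1$ is non-expanding.} Let $X_t=\varphi(t,0)0$ and $\Delta_t=\varphi(t,0)\e_{j_0}-X_t\in\R^I$. The difference $\Delta$ solves the variational equation with derivatives replaced by difference quotients. It therefore obeys \eqref{unif}, and $|\Delta_t|_H\ne0$.

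The Ces\`aro averages of the laws of $(X_{nT},\Delta_{nT}/|\Delta_{nT}|_H)$ are tight by \eqref{mom}. As $\Delta_{nT}\to0$ in probability, the difference quotients over the following period differ from the derivatives by a quantity tending to zero in probability. Hence every limit point of the averages is invariant for $\Sigma_1$. By the uniform integrability in \eqref{unif}, its mean growth is a limit of $n^{-1}\E\log|\Delta_{nT}|_H$. This limit is at most zero by \eqref{mom}.

\emph{Step 2: passage to limits.} Let $(F_n(x),M_n(x))$ be the random maps of $X$ and $w$ over one period, for a sequence of non-expanding systems of the above types. Suppose that $(F_n(x_n),M_n(x_n))$ converges in law to the pair $(F(x),M(x))$ of another such system whenever $x_n\to x$. Then the limit system is non-expanding. Indeed, iteration of \eqref{unif} and Lemma \ref{lin}(iii) show that the invariant laws are tight. The assumed convergence makes any weak limit invariant. The mean growth converges by the second bound in \eqref{unif}.

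This applies to $\Sigma_1\to\Sigma_2$ as $\varrho$ concentrates at zero, with sampling at time $-\frac12$. To see it, use the variable $\Phi(t,-\frac12)^{-1}X_t$, and parametrize each pulse by $\int\varrho$. For every path $W$, the vector field of the pulse converges in $C^1_{\rm loc}$. Since $i_q\ne j_q$, the time-one map of the limit is the jump in $\Sigma_2$. The principle also applies to $\beta\to0$ in $\Sigma_3$. It remains to treat $\Sigma_2\to\Sigma_3$ as $k\to\infty$, with $\beta>0$ fixed.

\emph{Step 3: rapid oscillations become independent multipliers.} Sample at time $q_*-\frac12$, and let $x_k\to x$. Let $Z^k_\nu$ be the value of $X_{j_q}$ read at the pulse numbered $\nu$. Uniformly in $z$,
\[
f_q^k(z)=f_q(z)+o(1),\qquad (f_q^k)'(z)=f_q'(z)(1+\delta\cos k^\nu z)+o(1).
\]
It is therefore enough to show that the phases $k^\nu Z_\nu^k$ modulo $2\pi$ converge in law, jointly with $W$, to independent uniform angles that are independent of $W$.

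Choose a noisy species $m\rs j_{q_*}$. Let $\eta$ be the path with $\dot\eta=\sigma^m$ on $[q_*-\frac12,q_*]$ and $\dot\eta=0$ elsewhere, and let $\partial$ denote differentiation in $W$ in the direction $\eta$. Let $Z_1$ be the first reading for the initial state $x$. By \eqref{voc} and \eqref{fk}, $\vartheta\mapsto Z_1(W+\vartheta\eta)$ is the Laplace transform of a positive measure. This measure is not concentrated at zero: since $\beta>0$, paths that spend almost all their time at $m$ have positive weight. The function is thus strictly convex and has at most one critical point. Fubini's theorem and the Cameron--Martin theorem give $\partial Z_1\ne0$ almost surely.

We argue by induction on $\nu$, assuming the claim for the earlier phases. After time $q_*$, the vector $\partial X$ evolves as a tangent vector of $\Sigma_2$. By the induction hypothesis, $\partial Z^k_\nu$ converges in law to the corresponding coordinate in $\Sigma_3$. This limit is nonzero almost surely, by Lemma \ref{nz}(i) along the chain of parents. For each $W$, the chain rule gives $\partial Z^k_\mu=O(1)$ for all $\mu$ and $\partial^2Z_\nu^k=O(k^{\nu-1})$, locally uniformly along the line $W+\R\eta$.

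Replace $W$ by $W+\vartheta k^{-\nu}\eta$, where $\vartheta$ is an independent centered normal variable of variance $\upsilon$. The law of $W$ changes by $o(1)$ in total variation. The earlier phases change by $o(1)$, and phase $\nu$ changes by $\vartheta\,\partial Z_\nu^k+o(1)$. Let $\Psi$ be a uniformly continuous function of $W$ and the earlier phases, with $|\Psi|\le1$. Integration in $\vartheta$ gives, for every integer $n\ne0$,
\[
\limsup_{k\to\infty}\big|\E\big[\Psi\,e^{\mathrm i nk^\nu Z_\nu^k}\big]\big|\le\limsup_{k\to\infty}\E\exp\big(-\tfrac12n^2\upsilon(\partial Z_\nu^k)^2\big).
\]
The right side tends to zero as $\upsilon\to\infty$. This completes the induction.
\end{proof}

\begin{lem}\label{expand}
For all sufficiently large $R$, every invariant law of $\Sigma_3$ with $\beta=0$ has positive mean growth.
\end{lem}

\begin{proof}
Sample just before pulse $0$. Let $(x,w)$ have an invariant law, and let primes denote values one period later. Constants and error terms below are uniform in the invariant law, and $o(1)$ refers to $R\to\infty$. We use two elementary facts.

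(a) If $\zeta,\zeta'$ are finite random variables with the same law and $(\zeta'-\zeta)^+$ is integrable, then $\zeta'-\zeta$ is integrable with mean zero. This follows by truncating both variables and applying Fatou's lemma and then dominated convergence.

(b) Let $\Pi\neq0$ be a polynomial of degree at most one in each of $\psi_0,\dots,\psi_Q$, and let $\|\Pi\|$ be the largest modulus of its coefficients. Then
\[
\E\big|\log|\Pi(\psi)|-\log\|\Pi\|\big|\le C .
\]
Indeed, $|\Pi(\psi)|\le C\|\Pi\|$. Also $\E\log|\psi_q-z|\ge\log(\delta/2)$ for every $z$, whence $\E\log|z_0+z_1\psi_q|\ge\log\max(|z_0|,|z_1|)-C$. Apply this to one variable at a time.

\emph{Step 1: the state follows a tent map.} By stationarity, $x$ is the sum of all past pulses transported by $\Phi$. Hence $x\in\R^I$, and Lemma \ref{lin}(iii) with the choice of $K$ gives $\E|x|^{\kappa_0}\le Ce^{-10\kappa_0R}$. The readings $Z_q=X_{j_q}(t_q-)$, $0\le q\le Q+1$, satisfy
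\begin{equation}\label{Z}
Z_q=(\Phi(t_q,0)x)_{j_q}+\sum_{p<q}\Phi_{j_qi_p}(t_q,t_p)f_p(Z_p).
\end{equation}
Let $\Omega_R$ be the event on which:
\begin{itemize}
\item $|x|\le e^{-5R}$;
\item all nonzero entries of $\Phi(q,p)$, $0\le p<q\le Q$, have logarithms in $[-R^{3/4},R^{3/4}]$;
\item $\log\Phi_{j_0i_Q}(T,Q)$ and $\log\|\Phi_I(T,Q)\|$ are within $R^{3/4}$ of $\Gamma$.
\end{itemize}
By Lemma \ref{lin}(ii) and \eqref{Gam}, $\PP(\Omega_R^c)\le Ce^{-c\sqrt R}$.

We have $|R^{-1}\log f_p-\ell_p|\le\frac32m_p$, and distinct levels $\ell_p$ differ by at least $5$. So on $\Omega_R$, for $q\ne0,r+1$, the parent term in \eqref{Z} exceeds every other term by a factor of at least $e^R$. For $q=r+1$, the terms $p=r$ and $p=p^+$ both exceed all the others by this factor. Put $u=R^{-1}\log Z_0-c_0$. By \eqref{g} and \eqref{fold}, on $\Omega_R$ and up to errors $O(R^{-1/4})$,
\begin{align*}
R^{-1}\log f_q(Z_q)&=\ell_q+\chi_q\bar u\quad(q<r),\\
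R^{-1}\log f_r(Z_r)&=\ell_{p^+}-\chi_{p^+}\bar u,\\
R^{-1}\log Z_{r+1}&=\ell_{p^+}+|\bar u|,\\
R^{-1}\log f_q(Z_q)&=\ell_q+m_q\varsigma_{r+1}\cdots\varsigma_q|\bar u|\quad(r<q\le Q).
\end{align*}
It follows that $u'=\chi(\frac32|\bar u|-1)+O(R^{-1/4})$. In other words,
\[
|u'|=F(|u|)+o(1)\ \text{ on }\Omega_R,\qquad F(y)=\big|\tfrac32\min(y,\tfrac32)-1\big| .
\]
Since $F\le\frac54$ and $u'$ has the law of $u$, the event $\Omega_R^*=\Omega_R\cap\{|u|\le\frac43\}$ also has probability at least $1-Ce^{-c\sqrt R}$.

Every weak limit of the laws of $|u|$ is $F$-invariant. The orbit $0,1,\frac12,\frac14,\frac58,\dots$ stays in $[0,1]$ and never returns to $0$, because its later terms are dyadic fractions with odd numerators. By Poincar\'e recurrence, no such limit has an atom at $0$. Therefore
\begin{equation}\label{away}
\PP(|u|<R^{-1/8})=o(1).
\end{equation}

\emph{Step 2: cancellations in the tangent vector have bounded cost.} Represent $w$ by a vector of $\R^I$ with $|w|=|w|_H$. Put
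\[
\xi_q=\frac{w_{j_q}(t_q-)}{Z_q},\qquad \pi_{qp}=\frac{\Phi_{j_qi_p}(t_q,t_p)f_p(Z_p)}{Z_q}\in[0,1],\qquad\varepsilon_p=\frac{Z_pf_p'(Z_p)}{f_p(Z_p)} .
\]
Then $|\varepsilon_p|\le m_p$, $\xi_0\neq0$ by Lemma \ref{nz}(ii), and
\[
\xi_q=\frac{(\Phi(t_q,0)w)_{j_q}}{Z_q}+\sum_{p<q}\pi_{qp}\varepsilon_p\psi_p\xi_p .
\]
Let $B=\max_{1\le q\le Q+1}\|\Phi_I(t_q,0)\|/Z_q$. On $\Omega_R$ we have $B\le e^{2R}$. Solving the recursion gives $|\xi_q|\le C(|\xi_0|+B|w|)$ and
\begin{equation}\label{routes}
\xi_{Q+1}=\xi_0\sum_{\mathbf q}\omega_{\mathbf q}\,\psi_{q_0}\cdots\psi_{q_{n-1}}+\mathcal R,\qquad
\omega_{\mathbf q}=\prod_{l<n}\pi_{q_{l+1}q_l}\varepsilon_{q_l}.
\end{equation}
The sum is over routes $0=q_0<\dots<q_n=Q+1$. The remainder $\mathcal R$ has degree at most one in each multiplier, does not involve $\psi_0$, and satisfies $|\mathcal R|\le CB|w|$. Distinct routes give distinct monomials.

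One route is the chain of parents. A second is obtained from it by passing from $r+1$ back to $p^+$, and then through parents. On $\Omega_R^*$ we have $|\varepsilon_p|=m_p+o(1)$ for all $p$. By Step 1, the values $|\omega_{\mathbf q}|$ of these two routes have sum $\frac32+o(1)$, and all the others are $o(1)$. If also $|u|\ge R^{-1/8}$, one of the two is $o(1)$ as well.

Put $\omega_*=\max_{\mathbf q}|\omega_{\mathbf q}|$, so that $\omega_*\ge\frac12$ on $\Omega_R^*$. The logarithms of $f_q$, of the nonzero entries of $\Phi(t_q,t_p)$, and of $Z_q$ are all $O(R)$ in $L^2$. For $Z_q$, use \eqref{Z}, the parent term for the lower bound, and the equality in law of $Z_0$ and $Z_{Q+1}$. By \eqref{g} and the chain of parents, $\log\omega_*$ is also $O(R)$ in $L^2$.

Let $\Theta=\log|\xi_{Q+1}/\xi_0|$. Fact (b) and \eqref{routes} give $\E[\Theta^-\mid x,w,W]\le C+(\log\omega_*)^-$. Using the Cauchy--Schwarz inequality outside $\Omega_R^*$, we obtain
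\begin{equation}\label{ui}
\E[\Theta^-;\mathcal A]\le C\,\PP(\mathcal A)+o(1)
\end{equation}
for every event $\mathcal A$ determined by $(x,w,W)$.

\emph{Step 3: the remainder is usually negligible.} We have
\[
w'=\Phi(T,0)w+\sum_{p\le Q}\Phi(T,p)\e_{i_p}f_p(Z_p)\varepsilon_p\psi_p\xi_p .
\]
Hence $|w'|_H\le\Lambda\max(|w|,|\xi_0|)$, where $\Lambda=C(1+B)e^{15rR}\max_{p\le Q}\|\Phi_I(T,p)\|$. By \eqref{Gam}, $\Lambda\le e^{-7R}$ on $\Omega_R$. Also $(\log\Lambda)^+$ is $O(R)$ in $L^2$.

The stationary variable $\zeta=\log(|w|_H/|\xi_0|)$ thus satisfies $\zeta'\le\zeta^++\log\Lambda-\Theta$. With $D=(\zeta+7R)^+$, this implies
\[
D'\le D-\min(D,7R)+(\log\Lambda+7R)^++\Theta^- .
\]
The last two terms have bounded means, so (a) gives $\E\min(D,7R)\le C$. In particular $\PP(\zeta>-3R)\le C/R$.

\emph{Step 4: conclusion.} By \eqref{away} and Step 3, the event
\[
\Omega_R^*\cap\{|u|\ge R^{-1/8}\}\cap\{\zeta\le-3R\}
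\]
has probability $1-o(1)$. On it $|\mathcal R|\le Ce^{-R}|\xi_0|$, and \eqref{routes} gives $e^\Theta\ge\frac32(1-\delta)^{3r}-o(1)\ge\frac54$. Applying \eqref{ui} to its complement, we get $\E\Theta\ge\log\frac54-o(1)$. Finally,
\[
\zeta'-\zeta=\log(|w'|_H/|w|_H)-\Theta
\]
has integrable positive part, by \eqref{unif} and \eqref{ui}. By (a), the mean growth equals $\E\Theta$, which is positive for large $R$.
\end{proof}

\section{Main results}

\begin{thm}\label{stab}
Assume (A), (L$_0$), (H$_0$), (P), and either (M$_1$) or (M$_2$). Then \eqref{sde} has a random periodic solution $Y$ of period $T$, unique up to null sets. It is adapted and has positive coordinates. There are $p,c,C>0$ such that
\begin{equation}\label{rate}
\E\sup_{x\in[0,r]^d}|\varphi(t,s)x-Y(t)|^p\le C(1+r)e^{-c(t-s)},\qquad s\le t,\quad r\ge0 .
\end{equation}
Almost surely, for every $r$, the supremum tends to zero exponentially fast, both as $s\to-\infty$ with $t$ fixed and as $t\to\infty$ with $s$ fixed.
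\end{thm}

\begin{proof}
The function $g(x)=\sum_io_i(1+x_i)^\kappa$ belongs to $\mathcal M$. The cube $[0,r]^d$ is a $\preceq$-interval with end points $x^-\preceq x^+$. Put $X_n^\pm=\varphi(nT,0)x^\pm$ and $D_n=g(X_n^+)-g(X_n^-)\ge0$. Lemma \ref{gap} gives $\E D_n\le C(1+r)^\kappa e^{-cn}$. By monotonicity and the mean value theorem,
\[
\operatorname{diam}\varphi(nT,0)[0,r]^d\le|X_n^+-X_n^-|\le CD_n(1+|X_n^+|+|X_n^-|).
\]
Take $p=\kappa/2$. The Cauchy--Schwarz and Jensen inequalities and \eqref{mom} yield
\begin{equation}\label{diam}
\E\big(\operatorname{diam}\varphi(nT,0)[0,r]^d\big)^p\le C(1+r)^\kappa e^{-cn}.
\end{equation}
The same bound holds from any starting time $mT$. By independence, it holds also for a random radius $r$ determined by the noise before $mT$, with $\E(1+r)^\kappa$ on the right.

Apply this with $r=|\varphi(-mT,-(m+1)T)0|$. For each integer $l$, the successive differences of $\varphi(lT,-mT)0$ have geometrically decreasing $p$th moments. Hence, by continuity of the flow,
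\[
Y(t)=\lim_{m\to\infty}\varphi(t,-mT)0
\]
exists for all $t$ on a $\theta_T$-invariant set of full measure. The flow property and the periodicity of $\varphi$ show that $Y$ is an adapted random periodic solution. Its coordinates are positive by \eqref{voc} and (P), and $\sup_t\E|Y(t)|^\kappa<\infty$ by \eqref{mom}.

Next apply \eqref{diam} with the random radius
\[
|Y(mT)|+\sup\{|\varphi(mT,s)x|:(m-1)T\le s\le mT,\ x\in[0,r]^d\}.
\]
By \eqref{J}, the Lipschitz constants of the flow during one further period are bounded by an independent variable with all moments. So the supremum of $|\varphi(t,s)x-Y(t)|$ over these $s,x$ and over $t\in[(m+n)T,(m+n+1)T]$ has $p$th moment at most $C(1+r)^\kappa e^{-cn}$. This proves \eqref{rate}, the case $t-s\le2T$ being covered by the moment bounds. The almost sure statements follow from the Borel--Cantelli lemma.

If $\tilde Y$ is another random periodic solution, the variables $\tilde Y(-mT)$ all have the same law. They are therefore tight, and \eqref{rate} shows that $\tilde Y(t)=\varphi(t,-mT)\tilde Y(-mT)\to Y(t)$ in probability.
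\end{proof}

\begin{thm}\label{fail}
Assume (A) and (L$_0$), with arbitrary diagonal matrices $\sigma_k$, and suppose that $\mathcal G$ has an obstruction. Then there are a period $T$ and a smooth, nowhere vanishing feedback $h\in C_b^1$, conforming to $\mathcal E$ and satisfying (H$_0$) and (P), with the following property. For some $x,x'\in\R^d_+$,
\[
\varphi(0,-nT)x-\varphi(0,-nT)x'\quad\text{does not tend to zero in probability.}
\]
In particular, no random periodic solution attracts all pull-back trajectories.
\end{thm}

\begin{proof}
By periodicity we may replace $\varphi(0,-nT)$ by $\varphi(nT,0)$. If the obstruction meets $S$, it is a negative cycle of length at least two. Lemmas \ref{transfer} and \ref{expand} then show that one of the feedbacks \eqref{h}, with $\beta>0$, has the required property. The discarded species receive the constant feedback $\beta b_i$.

Suppose that the obstruction lies in $U$. The matrix $A_{UU}=\hat A_{UU}$ is Hurwitz. Take $T=r$ and consider on $\R^U$ the equation
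\[
\dot w=A_{UU}w+a\sum_e\varsigma(e)\varrho_e(t)w_{j(e)}\e_{i(e)},\qquad a\ge0,
\]
where $\varrho_e\ge0$ is a smooth periodic bump of mass one near $t=e$. As the bumps concentrate, the monodromy matrix tends to a conjugate of the time-ordered product of the matrices $e^{A_{UU}}(\mathrm{Id}+a\varsigma(e)\e_{i(e)}\e_{j(e)}^\top)$. For a positive loop, $a$ is replaced here by $e^a-1$. The trace of this product is a polynomial of degree $r$ with leading coefficient
\[
\pm\prod_e(e^{A_{UU}})_{j(e+1)i(e)}\neq0 .
\]
So for some $a$ and some narrow bumps, the spectral radius of the monodromy matrix exceeds one. It is less than one at $a=0$. Fix an intermediate $a$ for which it equals one. Then there is a real bounded solution $w$ with $w(nT)\not\to0$.

Let $g:\R\to[-1,1]$ be smooth and nondecreasing, with bounded derivative, and equal to the identity near zero. For a large $\beta$, put $\bar x=-\beta A_{UU}^{-1}\mathbf b_U$, which has positive coordinates, and
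\[
h(t,x)=\beta\mathbf b+a\sum_e\varsigma(e)\varrho_e(t)\,g(x_{j(e)}-\bar x_{j(e)})\,\e_{i(e)} .
\]
The $U$-coordinates of \eqref{sde} form a closed deterministic system. Both $\bar x$ and $\bar x+\varepsilon w$ solve it for small $\varepsilon>0$.
\end{proof}

\begin{thm}\label{class}
Assume (A) and (L$_0$). Let the nonzero $\sigma^i$ be linearly independent, and let $\mathcal G$ be strongly connected or balanced. The following are equivalent.
\begin{itemize}
\item[(i)] The conclusion of Theorem \ref{stab} holds for every period and every $h$ that conforms to $\mathcal E$ and satisfies (H$_0$) and (P).
\item[(ii)] For every such period and $h$, $\varphi(0,-nT)x$ converges in probability to a limit that does not depend on $x$.
\item[(iii)] $\mathcal G$ has no negative cycle of length at least two, and every positive feedback cycle meets $S$.
\end{itemize}
\end{thm}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Theorem \ref{fail}. Assume (iii). If $\mathcal G$ is strongly connected, delete its loops. Every closed walk decomposes into cycles and is therefore positive. So the sign $o_i$ of a walk from $1$ to $i$ depends only on $i$, and $\mathcal G$ is balanced.

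By (iii), the only feedback edges that lie on cycles inside $U$ are negative loops. Thus $G$ is block triangular with respect to the strong components of the subgraph on $U$. Each diagonal block is cooperative and bounded above by a principal submatrix of $\hat A$, so it is Hurwitz. Hence (M$_2$) holds and Theorem \ref{stab} applies.
\end{proof}

For the two classes of feedback considered in \cite{DZZ}, the noises need not be independent.

\begin{cor}\label{cor}
Assume (A) and (L$_0$), with arbitrary diagonal matrices $\sigma_k$.
\begin{itemize}
\item[(i)] The conclusion of Theorem \ref{stab} holds for all periods and all order-preserving $h$ satisfying (H$_0$) and (P) if and only if $U=\emptyset$.
\item[(ii)] If $A$ is irreducible and some $\sigma_k\ne0$, it holds for every order-preserving $h$ satisfying (H$_0$) and $h(\cdot,0)\not\equiv0$.
\item[(iii)] If $d\ge3$, or if $d=2$ and $A$ is not diagonal, global pull-back attraction fails for some periodic, nowhere vanishing, anti-order-preserving $h\in C_b^1$.
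\end{itemize}
\end{cor}

\begin{proof}
In (i), sufficiency is the case (M$_1$) of Theorem \ref{stab}. If $i\in U$, a positive loop at $i$ is an obstruction. In (ii), $U=\emptyset$ and $\underline h=h(\cdot,0)$, so (P) holds. In (iii), apply Theorem \ref{fail} to a cycle of three negative feedback edges, or to a linear edge closed by one negative feedback edge.
\end{proof}

\begin{rem}
Condition \eqref{sg} implies that $G$ is Hurwitz. Indeed $\Phi_{UU}(t,0)=e^{tA_{UU}}$, so the entries of $-A_{UU}^{-1}$ are at most $\sup_t\E R(t)/\lambda$. The spectral radius of $-LA_{UU}^{-1}\one\one^\top$ is then less than one, which makes $A_{UU}+L\one\one^\top\ge G$ Hurwitz. So for order-preserving feedback with (P) and linearly independent noises, Theorem \ref{stab} contains \cite[Theorem 4.3]{DZZ}.

For negative cycles of small gain, that theorem remains applicable. Theorem \ref{fail} shows that some restriction on the feedback is unavoidable there. It chooses both the period and the feedback, and does not assert instability for a prescribed Hill function. Graphs that have no obstruction and are neither strongly connected nor balanced are not classified here.
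\end{rem}

\section{Examples}

In the examples $\sigma_i$ denotes a scalar intensity, each species has its own Brownian motion, and $\alpha_i>0$. The matrix $A$ is Hurwitz and $\E\Phi(t,0)=e^{tA}$, so (L$_0$) follows from Jensen's inequality. Consider first the single loop
\begin{equation}\label{loop}
\begin{cases}
dx_1=(-\alpha_1x_1+f(t,x_n))\,dt+\sigma_1x_1\,dW^1_t,\\
dx_i=(x_{i-1}-\alpha_ix_i)\,dt+\sigma_ix_i\,dW_t^i,\qquad2\le i\le n .
\end{cases}
\end{equation}

\begin{exa}[Othmer--Tyson system]
Let
\[
f(t,z)=\frac{k_0(1+z^m)}{K+\sin t+z^m},\qquad k_0>0,\quad m>1,\quad K>2 .
\]
The graph is one positive cycle, and it meets $S$ as soon as one $\sigma_i$ is nonzero. In that case Theorem \ref{class} gives a unique, exponentially attracting random periodic solution of period $2\pi$, for all $k_0$ and $m$. The corresponding result in \cite[Example 5.3]{DZZ} needs $k_0$ to be small. In \cite[Example 5.5]{DZZ}, the factor $\frac1{12}$ can be replaced by any positive number, and any two of the three noises can be removed.
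\end{exa}

\begin{exa}[Two competing species]
Consider
\[
dx_i=\Big(-\alpha_ix_i+|\sin t|+\frac1{K_i+x_1^m+x_2^m}\Big)dt+\sigma_ix_i\,dW_t^i,\qquad i=1,2,
\]
with $K_i>0$ and $m>1$. The graph has two negative loops and one positive cycle. If $(\sigma_1,\sigma_2)\ne(0,0)$, there is a unique, exponentially attracting random periodic solution of period $\pi$. The largeness condition of \cite[Example 5.4]{DZZ} is not needed for two species.
\end{exa}

\begin{exa}[Goodwin loop and repressilator]
Let $n\ge2$ in \eqref{loop}, and let the feedback edge $n\to1$ be negative. Here $\mathbf b=\e_1$, so the feedback constructed for Theorem \ref{fail} has the form $(f,0,\dots,0)$. Thus, for any $\alpha_i>0$ and $\sigma_i\in\R$, there is a positive $f\in C_b^1$, periodic in $t$ and nonincreasing in $x_n$, for which \eqref{loop} has no globally attracting random periodic solution. The same conclusion holds for \eqref{ring} with one or three repressions.
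\end{exa}

\end{document}
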